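# Quantifying Temporal Privacy Leakage in Nearly Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private mechanism can leak more than its budget when the data it releases over time are correlated. For Markov correlations on $n$ values, Cao, Yoshikawa, Xiao and Xiong quantify this *temporal privacy leakage* by iterating a one-step loss function. Their algorithms take at least cubic time in $n$, and the iteration can overestimate the leakage by an unbounded factor. We show that the leakage itself can be estimated in time nearly linear in the size of the transition matrices. First, we prove a sharp geometric bound on the contribution of distant releases. Second, for any fixed privacy target and accuracy, we either estimate the leakage or report that it exceeds the target in randomized time $\tilde O(n^2/\epsilon)$, where $\epsilon$ is the budget per release. The number of releases may be infinite, and $\Omega(n^2)$ time is necessary. Third, we compute the one-step loss function exactly in time $O(n^{2.69})$, and to relative error $\delta$ in time $\tilde O(n^2/\delta^2)$. As applications, we characterize when the leakage stays bounded and calibrate the budget of an unending release.

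## I. Introduction

Traffic monitoring and disease surveillance depend on statistics that are published repeatedly about the same people. Differential privacy (DP) under continual observation [3], [4] protects each data point in such a stream. However, a person's location now says much about her location a moment later, so many releases carry information about the same data point.

Cao et al. [1] named the resulting loss *temporal privacy leakage* (TPL). Their main theorem [1, Thm. 4] solves a linear-fractional program for two rows of a transition matrix. Maximizing over all pairs of rows gives a loss function $\mathcal L(\alpha)$ in time $O(n^4)$. The leakage in each direction of time is then tracked by
$$\alpha_1=\epsilon,\qquad \alpha_t=\mathcal L(\alpha_{t-1})+\epsilon. \tag{1}$$
The journal version [2] makes repeated evaluations fast by precomputation. It processes $n$ entries for every pair of rows, so it still needs at least cubic time. Moreover, (1) is only an upper bound.

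**Example 1.** Let $z_1,z_2,\dots$ be independent fair bits, and let the user's value at time $t$ be $(z_t,z_{t+1})$. In both directions of time, the rows $00$ and $11$ of the transition matrix have disjoint supports. Hence $\mathcal L(\alpha)=\alpha$, and the method of [1] reports leakage $T\epsilon$ after $T$ releases. But changing $z_t$ and $z_{t+1}$ affects only three values, so the leakage is at most $3\epsilon$.

This raises three questions.

- How many releases matter for the leakage at one time point? (Section III)
- How fast can the leakage be calculated? (Section IV)
- Which budget keeps it below a target forever? (Section V)

### A. Contributions

First, we show that the influence of distant releases decays at a rate determined by the leakage itself (Theorem 1). No mixing assumption is needed, and the rate is sharp.

Second, our main result (Theorem 2) estimates TPL to within $\delta$, or reports that it exceeds a target $\alpha$, in time
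$$\tilde O\big(n^2\epsilon^{-1}(2/\delta)^{O(e^\alpha)}\big)$$
for any transition matrices and any number of releases. After one table of random trajectories is built, each pair of values is handled in time polylogarithmic in $n$. The exponent of $n$ is optimal (Theorem 5).

Third, we solve the optimization problem of [1, Thm. 4] for all pairs of rows in subcubic time, uniformly in $\alpha$ (Theorem 4).

Finally, we give a necessary and sufficient condition for bounded leakage in each direction of time, and a nearly optimal uniform budget (Corollaries 1 and 2).

| Task | Cao et al. [1], [2] | This paper |
|---|---|---|
| TPL, fixed target and accuracy | upper bound only, at least cubic time | $\tilde O(n^2/\epsilon)$, randomized |
| $\mathcal L(\alpha)$, exactly | at least cubic time | $O(n^{2.69})$, deterministic |
| $\mathcal L(\alpha)$, relative error $\delta$ | at least cubic time | $\tilde O(n^2/\delta^2)$, randomized |
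| Lower bound for each task | | $\Omega(n^2)$ |

The dependence on $\alpha$ and $\delta$ in Theorem 2 is large. The theorem settles the complexity in $n$, and we make no claim about its speed in practice.

## II. Preliminaries

### A. Differential Privacy

A mechanism is $\epsilon$-DP if changing one user's value changes the probability of every output event by a factor of at most $e^\epsilon$. For example, adding independent $Lap(2/\epsilon)$ noise to each count of a histogram is $\epsilon$-DP [3].

### B. Problem Setting

We use the model of [1]. A user's values $l^1,\dots,l^T$ lie in $[n]=\{1,\dots,n\}$, with $n\ge2$. Given $l^t$, the past and the future are independent Markov chains with transition matrices $P^B$ and $P^F$. At each time $s$, an $\epsilon$-DP mechanism with fresh randomness publishes $r^s$ from the current database. The adversary knows both matrices and all data of the other users.

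**Definition 1 (TPL).** The temporal privacy leakage at time $t$ is
$$TPL_t=\sup\ \log\frac{\Pr((r^1,\dots,r^T)\in O\mid l^t=a)}{\Pr((r^1,\dots,r^T)\in O\mid l^t=b)},$$
where the supremum is over $\epsilon$-DP mechanisms, events $O$ of positive probability, and values $a\ne b$. Using only $r^1,\dots,r^t$ gives the backward leakage $BPL_t$. Using only $r^t,\dots,r^T$ gives the forward leakage $FPL_t$. A release satisfies $\alpha$-$DP_{\mathcal T}$ if $TPL_t\le\alpha$ for all $t$.

Logarithms are natural, and $z^+=\max(z,0)$ is applied entrywise. Real arithmetic and drawing a uniform random number have unit cost. Each randomized algorithm is correct with probability at least $1-\gamma$, for a given $\gamma\in(0,1/3]$. The notation $\tilde O(x)$ hides factors polynomial in $\log x$ and $\log(1/\gamma)$.

## III. Analyzing the Leakage

We first write TPL as an optimization over likelihood vectors. We then bound the effect of ignoring distant releases.

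### A. Leakage for a Pair of Values

Let $X_0,\dots,X_m$ be a Markov chain on $[n]$ with transition matrices $P_1,\dots,P_m$. Given budgets $\epsilon_1,\dots,\epsilon_m>0$, put
$$K_s=e^{\epsilon_s},\qquad c_s=K_s-1,\qquad \Pi=K_1\cdots K_m.$$
Write $\mathbb E_a$ for expectation given $X_0=a$, and define
$$R_m(a,b)=\max_{f_s\in[1,K_s]^n}\frac{\mathbb E_aF}{\mathbb E_bF},\qquad F=\prod_{s=1}^m f_s(X_s). \tag{2}$$
This quantity lies in $[1,\Pi]$ and is nondecreasing in $m$. We denote its limit by $R_\infty(a,b)$ and its maximum over pairs by $R_m$, with $R_0=1$. When all budgets equal $\epsilon$, we write $K$ and $c$. A superscript $B$ or $F$ means that, in addition, every matrix is $P^B$ or $P^F$.

**Lemma 1.** We have
$$TPL_t=\epsilon+\max_{a\ne b}\big[\log R^B_{t-1}(a,b)+\log R^F_{T-t}(a,b)\big]. \tag{3}$$
Likewise, $BPL_t=\epsilon+\log R^B_{t-1}$ and $FPL_t=\epsilon+\log R^F_{T-t}$. The Laplace histogram attains these values.

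*Proof.* As a function of $l^s$, the likelihood of almost every output $r^s$ is a multiple of a vector in $[1,K]^n$. Given $l^t$, the joint likelihood factors into past, present and future. Integrating over $O$ gives the upper bound.

The ratio in (2) is monotone in each single entry of each $f_s$, so some maximizer has all entries in $\{1,K\}$. Let $S$ be the set where $f_s=K$, and let $N_j$ count the other users with value $j$. Consider the event that the noisy count is at least $N_j+1$ for every $j\in S$ and at most $N_j$ for every $j\notin S$. Adding the user multiplies its probability by $e^{\epsilon/2}$ if $l^s\in S$, and by $e^{-\epsilon/2}$ otherwise. Its likelihood is therefore proportional to $f_s$. Taking these events, with $S=\{a\}$ at time $t$, gives equality. ∎

The loss function $\mathcal L(\alpha)$ of [1] is $\log R_1$ for the single budget $\epsilon_1=\alpha$. Recursion (1) treats every vector whose entries have ratio at most $e^{\alpha_{t-1}}$ as a possible likelihood of the earlier outputs. This enlarges the feasible set, which explains Example 1.

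As in [1], we use Dinkelbach's transformation [5] and set each variable to an extreme value according to the sign of its coefficient. Fix $a\neq b$ and $\lambda\ge1$. Let $G_k(\lambda)$ be the maximum of $\mathbb E_aF-\lambda\mathbb E_bF$ when only the first $k$ releases are used. Define row vectors
$$w_1=P_1(a,\cdot)-\lambda P_1(b,\cdot),\qquad w_{s+1}=(w_s+c_sw_s^+)P_{s+1}. \tag{4}$$

**Lemma 2.** The maximum $G_k(\lambda)$ is attained by taking $f_s=K_s$ where $w_s>0$ and $f_s=1$ elsewhere, and
$$G_k(\lambda)=1-\lambda+\sum_{s\le k}c_s\|w_s^+\|_1 .$$
It has the same sign as $R_k(a,b)-\lambda$, and $|G_k(\lambda)|\ge|R_k(a,b)-\lambda|$.

*Proof.* For any $f$, let $w_1^f=w_1$ and $w_{s+1}^f=(f_sw_s^f)P_{s+1}$, where $f_sw_s^f$ is the entrywise product. The objective is the sum of the entries of $f_kw_k^f$. The function $z+c_sz^+=\max_{1\le\theta\le K_s}\theta z$ is increasing, and the matrices are nonnegative. By induction, $f_sw_s^f\le w_s+c_sw_s^+$, with equality for the stated choice. Stochastic matrices preserve sums of entries, which gives the formula.

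Finally, the objective equals $(\mathbb E_aF/\mathbb E_bF-\lambda)\,\mathbb E_bF$, and $\mathbb E_bF\ge1$. This gives the last assertion. ∎

Used directly, (4) costs order $mn^4$ to test one $\lambda$ for every pair. We now remove the dependence on $m$. Section IV reduces the dependence on $n$.

### B. The Effect of Distant Releases

**Theorem 1.** Suppose that all matrices are equal, all budgets equal $\epsilon$, and $KR_{m-1}\le\beta$. Put $\rho=(\beta-K)/(\beta-1)$. Then for all $a\ne b$ and $1\le k\le m$,
$$R_k(a,b)-1\ \ge\ (1-\rho^k)\,\big(R_m(a,b)-1\big).$$

*Proof.* Take $\lambda=R_m(a,b)$ and the maximizer $f$ of Lemma 2. For $1\le s\le m$, let $p_s$ and $q_s$ be the total positive and negative mass of $w_s$, and let
$$v_s(y)=f_s(y)\,\mathbb E\Big[\prod_{r=s+1}^m f_r(X_r)\Bigm|X_s=y\Big].$$
Then $w_s\cdot v_s=G_m(\lambda)=0$. Also, $\max v_s/\min v_s\le KR_{m-s}\le\beta$. Together these give $q_s\le\beta p_s$.

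Put $D_s=-G_s(\lambda)$. The entries of $w_s$ sum to $G_{s-1}(\lambda)$, so $D_{s-1}=q_s-p_s\le(\beta-1)p_s$. Hence
$$D_s=D_{s-1}-cp_s\le\Big(1-\frac c{\beta-1}\Big)D_{s-1}=\rho D_{s-1}.$$
Since $D_0=\lambda-1$ and $\lambda\ge R_k(a,b)$, Lemma 2 gives $\lambda-R_k(a,b)\le D_k\le\rho^k(\lambda-1)$. ∎

**Example 2 (The rate is sharp).** Let $P=\left(\begin{smallmatrix}q&1-q\\0&1\end{smallmatrix}\right)$, so that $\mathcal L(\alpha)=\log(1-q+qe^\alpha)$. Here $f_s=(K,1)$ attains the bound (1), and
$$R_k=R_k(1,2)=1+cq\sum_{i=0}^{k-1}(qK)^i.$$
If $qK<1$, take $\beta=KR_\infty=K(1-q)/(1-qK)$. Then $\rho=qK$, and Theorem 1 becomes an equality as $m\to\infty$.

## IV. Calculating the Leakage

We state the main result, reduce it to a finite window of releases, and give an algorithm for that window. We then treat the loss function and the lower bound.

### A. Main Result

In (3) we allow either of $t-1$ and $T-t$ to be $\infty$. Taking both infinite gives the supremum of TPL over all $t$ and $T$.

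**Theorem 2.** Let $0<\epsilon\le\alpha$ and $0<\delta\le1$. For any $P^B$ and $P^F$, and any finite or infinite numbers of earlier and later releases, a randomized algorithm running in time
$$\tilde O\big(n^2\epsilon^{-1}(2/\delta)^{O(e^\alpha)}\big)$$
either correctly reports that $TPL_t>\alpha$, or returns $TPL_t$ with additive error at most $\delta$.

The proof uses the following result, in which matrices and budgets may vary with time.

**Theorem 3.** For $0<\delta\le1$, all the values $\log R_m(a,b)$ can be estimated simultaneously with additive error $\delta$ in randomized time
$$\tilde O\big(n^2(m\,\Pi^4\delta^{-2}+\Pi^{20}\delta^{-4})\big).$$

*Proof of Theorem 2.* Put $\beta=e^{\alpha+1}$ and $k=\lceil(\beta/\epsilon)\log(8/\delta)\rceil$. The rate in Theorem 1 satisfies $\rho\le e^{-\epsilon/\beta}$, so $\rho^k\le\delta/8$.

Consider one direction of time, with $m$ releases. Apply Theorem 3 with accuracy $\delta/4$ to the first $k'=\min(k,m)$ of them. If some estimate of $\epsilon+\log R_{k'}(a,b)$ exceeds $\alpha+\delta/4$, report that $TPL_t>\alpha$. This is correct by (3).

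Otherwise $KR_{k'}\le e^{\alpha+1/2}$. Suppose that $k<j\le m$ and $KR_{j-1}\le\beta$. Theorem 1 gives, for every pair,
$$R_j(a,b)\le\frac{R_k(a,b)}{1-\delta/8}\le e^{\delta/4}R_k(a,b).$$
In particular $KR_j\le\beta$. By induction the displayed bound holds for all finite $j$ with $k<j\le m$, and it passes to the limit if $m=\infty$.

Each estimate is therefore within $\delta/2$ of $\log R_m(a,b)$. Substituting both directions into (3) gives error at most $\delta$.

The total budget of the window is at most $k\epsilon\le\beta\log(8/\delta)+\alpha$. Thus both $\Pi$ and $k\epsilon$ are at most $(2/\delta)^{O(e^\alpha)}$, which gives the running time. ∎

### B. Leakage Estimation Algorithm

Over all pairs, the vectors $w_1$ alone contain order $n^3$ numbers. The algorithm must therefore estimate $G_m(\lambda)$ without forming them.

**An equation along trajectories.** Fix $a\ne b$ and $\lambda\in[1,\Pi]$. Let $X_0$ be uniform on $\{a,b\}$, and put $\xi(a)=1$ and $\xi(b)=-\lambda$. Append a last step to a single dummy value $X_{m+1}=*$. Unrolling (4) gives
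$$w_s=w_1P_2\cdots P_s+\sum_{r<s}c_rw_r^+P_{r+1}\cdots P_s.$$
For each $y$ with $\Pr(X_s=y)>0$, define $u_s(y)=w_s(y)/(2\Pr(X_s=y))$. Then
$$u_s(y)=\mathbb E\Big[\xi(X_0)+\sum_{r<s}c_ru_r(X_r)^+\Bigm|X_s=y\Big],\qquad G_m(\lambda)=2u_{m+1}(*). \tag{5}$$

**A shared table.** To evaluate (5) by sampling, we need trajectories conditioned on passing through $y$ at time $s$. We draw $N$ independent trajectories from every starting value. For each starting value and each $(s,y)$, we store an array of the trajectories that pass through $(s,y)$. This table serves all pairs and all $\lambda$.

For the pair $(a,b)$, let $\Omega$ be the $2N$ trajectories that start at $a$ or $b$. Let $\Omega(s,y)$ be those $x\in\Omega$ with $x_s=y$. It consists of two stored arrays, so we can sample from it in constant time. Whenever it is nonempty, define
$$\hat u_s(y)=\frac1{|\Omega(s,y)|}\sum_{x\in\Omega(s,y)}\Big[\xi(x_0)+\sum_{r<s}c_r\hat u_r(x_r)^+\Big]. \tag{6}$$
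At a rarely visited $y$, this may be far from $u_s(y)$. Nevertheless, $N$ proportional to $n$ is enough for the final value.

**Lemma 3.** $\mathbb E\,|\hat u_{m+1}(*)-u_{m+1}(*)|\le\Pi^2\sqrt{n/(2N)}$.

*Proof.* See Appendix A. ∎

**Reading a small part of the table.** Solving (6) for every pair would still take cubic time. We estimate its solution by a multilevel Picard scheme, a method developed for semilinear differential equations [6], [7]. Earlier times are sampled according to the weights
$$W_s=\prod_{r<s}(1+4c_r)\le\Pi^4,\qquad\text{which satisfy}\qquad \sum_{r<s}4c_rW_r=W_s-1. \tag{7}$$

> **Algorithm 1: $\mathrm{Est}(\ell,s,y)$**
>
> **Input:** a level $\ell\ge0$, and $(s,y)$ with $\Omega(s,y)$ nonempty.
>
> **Output:** an estimate of $\hat u_s(y)$.
>
> 1. If $\ell=0$, return $0$.
> 2. Let $U$ be the average of $\xi(x_0)$ over $\Omega(s,y)$, computed from the two array lengths. If $s=1$, return $U$.
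> 3. For $j=1,\dots,\ell-1$, repeat the following $7^{\ell-j}$ times with fresh randomness:
>    - Draw $x$ uniformly from $\Omega(s,y)$.
>    - Draw $r\in\{1,\dots,s-1\}$ with probability $4c_rW_r/(W_s-1)$.
>    - Set $V=\dfrac{W_s-1}{4W_r}\big[\mathrm{Est}(j,r,x_r)^+-\mathrm{Est}(j-1,r,x_r)^+\big]$.
>    - Add $V/7^{\ell-j}$ to $U$.
> 4. Return $U$.

**Lemma 4.** For every fixed table, $\mathrm{Est}(\ell,s,y)$ makes at most $16^\ell$ calls in total, and
$$\mathbb E\big(\mathrm{Est}(\ell,s,y)-\hat u_s(y)\big)^2\le\big(\Pi W_s2^{-\ell}\big)^2.$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.* Put
$$\eta=\delta/2,\qquad N=\lceil128\,n\Pi^4/\eta^2\rceil,\qquad \ell=\lceil\log_2(16\Pi^5/\eta)\rceil.$$
By (5) and Lemmas 3 and 4, the estimate $2\,\mathrm{Est}(\ell,m+1,*)$ of $G_m(\lambda)$ has expected absolute error at most $\eta/4$. Its error therefore exceeds $\eta$ with probability at most $1/4$.

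Fix a grid of $O(\Pi/\eta)$ points from $1$ to $\Pi$, with spacing at most $\eta$. Let $\tilde G$ be the median of the estimates from $J=O(\log(n\Pi/(\delta\gamma)))$ independent tables. For the analysis, imagine these medians drawn in advance for all pairs and grid points. By Hoeffding's inequality and a union bound, they all have error at most $\eta$ with probability at least $1-\gamma$.

By Lemma 2, $\tilde G>0$ then implies $R_m(a,b)\ge\lambda-\eta$, and $\tilde G\le0$ implies $R_m(a,b)\le\lambda+\eta$. For each pair, bisect the grid starting from its endpoints. This ends with adjacent points $\lambda^-<\lambda^+$ such that
$$\lambda^--\eta\le R_m(a,b)\le\lambda^++\eta.$$
So $|\lambda^--R_m(a,b)|\le\delta$. Both numbers are at least $1$, and hence their logarithms also differ by at most $\delta$.

Building the tables takes $\tilde O(JnNm)$ time. A call to Algorithm 1 costs $O(\log(m+1))$, since $r$ can be drawn by binary search in the weights $W_s$. Each pair uses $O(\log(\Pi/\eta))$ tests of at most $J\,16^\ell=O(J\Pi^{20}\delta^{-4})$ calls each. Summing gives the stated bound. ∎

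### C. The Temporal Privacy Loss Function

For the one-step program of [1, Thm. 4], the running time can be made independent of $\alpha$. Let $\omega$ be the exponent of matrix multiplication.

**Theorem 4.** For every $n\times n$ transition matrix and every $\alpha>0$, the value $\mathcal L(\alpha)$ can be computed

1. exactly and deterministically in time $n^{(3+\omega)/2+o(1)}$;
2. within a factor $1\pm\delta$, for $0<\delta\le1$, in randomized time $\tilde O(n^2/\delta^2)$.

*Proof.* See Appendix B. ∎

The bound $\omega<2.372$ [12] gives $O(n^{2.69})$ in the first part. The recently announced bound $\omega\le9/4$ [13] gives $n^{2.625+o(1)}$. The second part uses only sorting and sampling.

### D. Optimality

**Theorem 5.** Let $\epsilon=\log2$, $t=1$ and $T\ge2$. Any algorithm that estimates $TPL_1$ within $1/20$ with probability at least $2/3$ must read $\Omega(n^2)$ entries of $P^F$ in the worst case. This holds even under the promise $TPL_1\le\log4$. The same lower bound holds for estimating $\mathcal L(\log2)$ within $1/20$.

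*Proof.* See Appendix C. ∎

## V. Bounding the Leakage

Theorem 5 of [1] describes when the sequence (1) is bounded. By Example 1, the leakage can be bounded when that sequence is not. Theorem 1 yields an exact criterion.

**Corollary 1.** The supremum of $BPL_t$ over all $t$ is finite if and only if
$$R^B_k<1+k(1-e^{-\epsilon})\quad\text{for some }k\ge1.$$
The same holds for FPL with $R^F_k$.

*Proof.* If $R_k$ is bounded, the inequality holds for large $k$. Conversely, suppose it holds for some $k$. With $\rho$ as in Theorem 1,
$$(1-\rho^k)(\beta/K-1)\to k(1-e^{-\epsilon})\qquad\text{as }\beta\to\infty.$$
Choose $\beta>K$ for which the left side is at least $R_k-1$. Then $KR_k\le\beta$. If $m>k$ and $KR_{m-1}\le\beta$, Theorem 1 gives $R_m-1\le(R_k-1)/(1-\rho^k)\le\beta/K-1$. By induction, $KR_m\le\beta$ for all $m$. ∎

The inequality must be strict: Example 2 with $qK=1$ gives equality for every $k$.

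**Achieving $\alpha$-$DP_{\mathcal T}$ for an unending release.** Let $\tau(\epsilon)$ be the supremum of TPL over all $t$ and $T$. It is nondecreasing in $\epsilon$ and at least $\epsilon$.

> **Algorithm 2: Calibrating a uniform budget**
>
> 1. For $i=0,1,2,\dots$, set $\epsilon=\alpha(1+\delta)^{-i}$ and apply Theorem 2 to $\tau(\epsilon)$, with failure probability $\gamma/((i+1)(i+2))$.
> 2. Return the first $\epsilon$ that receives an estimate of at most $\alpha-\delta$.

**Corollary 2.** Suppose that $\tau(\epsilon^*)\le\alpha-2\delta$ for some $\epsilon^*>0$. With probability at least $1-\gamma$, Algorithm 2 stops in time $\tilde O\big(n^2(2/\delta)^{O(e^\alpha)}/\epsilon^*\big)$ and returns a budget $\epsilon\ge\epsilon^*/(1+\delta)$ for which every sequence of $\epsilon$-DP releases satisfies $\alpha$-$DP_{\mathcal T}$.

*Proof.* The failure probabilities sum to $\gamma$. If no test fails, every accepted budget has $\tau(\epsilon)\le\alpha$, and every tested budget $\epsilon\le\epsilon^*$ is accepted. The search thus stops at a budget of at least $\epsilon^*/(1+\delta)$. The reciprocals of the tested budgets sum to $O(1/(\delta\epsilon^*))$, which gives the running time. ∎

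In Example 1, for small $\delta$, Algorithm 2 returns a budget close to $\alpha/3$. Recursion (1) certifies no positive budget for that chain.

## VI. Related Work

Kifer and Machanavajjhala [14] introduced Pufferfish privacy as a framework for correlated data. Song et al. [15] gave the Markov Quilt Mechanism, and Bai et al. [16] extended its analysis to general DP mechanisms through influence curves. Lange et al. [17] bound Bayesian leakage under several correlation models. These works give sufficient conditions for a privacy guarantee.

Ghosh and Kleinberg [18] determine the worst-case leakage for positively affiliated binary data and show that a Laplace mechanism attains it. The attainment argument in Lemma 1 is in the same spirit.

The closest computational work is that of Cao et al. [1], [2]. Jayawardana et al. [19] study the one-step problem for approximate local DP. We know of no earlier subcubic algorithm for TPL or for $\mathcal L$.

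Several of our tools come from other areas. The telescoping estimator in Algorithm 1 is due to E, Hutzenthaler, Jentzen and Kruse [6], and the version with randomly sampled times is due to Hutzenthaler et al. [7]. Beck et al. [20] apply such estimators to Bellman equations. Theorem 2 combines this method with the shared table and Theorem 1. Theorem 4 adapts Cohen and Lewis's sampling of matrix products [8], Matoušek's dominance product [9] (see [10] for related distance computations), and selection by weighted medians [11].

## VII. Conclusions

For a fixed budget, target and accuracy, estimating temporal privacy leakage takes time $n^2$ up to logarithmic factors, however long the release continues. The loss function of Cao et al. can be approximated in the same time and computed exactly in subcubic time. We leave open whether the factor $(2/\delta)^{O(e^\alpha)}$ in Theorem 2 can be replaced by a polynomial in $e^\alpha/\delta$.

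## Appendix A. Proofs of Lemmas 3 and 4

Put $\Pi_s=\prod_{r<s}K_r$, so that $\Pi_s=1+\sum_{r<s}c_r\Pi_r$ and $\Pi_{m+1}=\Pi$. By induction on $s$, the bracketed expressions in (5) and (6), and hence their averages $u_s$ and $\hat u_s$, lie in $[-\lambda,\Pi_s]$. All of them have absolute value at most $\Pi$.

*Proof of Lemma 3.* For a trajectory $x$, define the residual
$$Z_s(x)=\xi(x_0)+\sum_{r<s}c_ru_r(x_r)^+-u_s(x_s).$$
This function does not depend on the table. By (5), $Z_s(X)$ has conditional mean zero given $X_s$. Its conditional second moment is the conditional variance of the bracket in (5), which is at most $\Pi^2$.

Let $S_{s,y}=\sum_{x\in\Omega}Z_s(x)\mathbf 1[x_s=y]$. The $2N$ trajectories are independent, and the average of their laws is the law of $X$. Therefore
$$\mathbb ES_{s,y}=0,\qquad \operatorname{Var}S_{s,y}\le2N\Pi^2\Pr(X_s=y).$$
By the Cauchy–Schwarz inequality,
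$$\frac1{2N}\sum_y\mathbb E|S_{s,y}|\le\frac{\Pi}{\sqrt{2N}}\sum_y\sqrt{\Pr(X_s=y)}\le\Pi\sqrt{\frac n{2N}}=:\sigma.$$

For every visited $(s,y)$, equation (6) gives
$$|\Omega(s,y)|\,\big(\hat u_s(y)-u_s(y)\big)=S_{s,y}+\sum_{x\in\Omega(s,y)}\sum_{r<s}c_r\big(\hat u_r(x_r)^+-u_r(x_r)^+\big).$$
Let
$$\Delta_s=\frac1{2N}\,\mathbb E\sum_{x\in\Omega}|\hat u_s(x_s)-u_s(x_s)|.$$
Take absolute values in the preceding identity, sum over $y$, and use $|z^+-z'^+|\le|z-z'|$. This yields
$$\Delta_s\le\sigma+\sum_{r<s}c_r\Delta_r.$$
By induction, $\Delta_s\le\sigma\Pi_s$. The case $s=m+1$ is the claim. ∎

*Proof of Lemma 4.* We prove the error bound by induction on $\ell$, for all $(s,y)$ at once. It holds for $\ell=0$ because $|\hat u_s|\le\Pi$ and $W_s\ge1$. For $\ell\ge1$ and $s=1$, the output is exact. So let $\ell\ge1$ and $s>1$, and put $M=\Pi W_s2^{-\ell}$.

*Bias.* The probability of drawing $r$, multiplied by the weight in $V$, equals $c_r$. The expectations of the levels therefore telescope. Since level $0$ returns $0$,
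$$\mathbb E\,\mathrm{Est}(\ell,s,y)=\frac1{|\Omega(s,y)|}\sum_{x\in\Omega(s,y)}\Big[\xi(x_0)+\sum_{r<s}c_r\,\mathbb E\big[\mathrm{Est}(\ell-1,r,x_r)^+\big]\Big].$$
Compare this with (6). By the induction hypothesis and (7), the absolute bias is at most
$$\sum_{r<s}c_r\Pi W_r2^{1-\ell}\le M/2.$$

*Variance.* Consider a sample $V$ at level $j$, and condition on $x$ and $r$. Subtract $\hat u_r(x_r)^+$ from both terms of its bracket. The induction hypothesis bounds the conditional $L^2$ norm of $V$ by
$$\frac{W_s}{4W_r}\,\Pi W_r\,(2^{-j}+2^{1-j})=\frac34\,M\,2^{\ell-j}.$$
This bound is independent of $x$ and $r$, so it also holds unconditionally. The samples are independent, and hence
$$\operatorname{Var}\mathrm{Est}(\ell,s,y)\le\frac9{16}M^2\sum_{i\ge1}\Big(\frac47\Big)^i=\frac34M^2.$$
The squared bias and the variance sum to at most $M^2$, as required.

*Cost.* Let $C_\ell$ be the largest number of calls made from level $\ell$, counting the initial call. Then $C_0=1$. For $\ell\ge1$, induction gives
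$$C_\ell\le1+\sum_{j=1}^{\ell-1}7^{\ell-j}(C_j+C_{j-1})\le1+\frac{17}{16}\cdot\frac79\cdot16^\ell\le16^\ell.\qquad∎$$

## Appendix B. Proof of Theorem 4

Put $c=e^\alpha-1$, and write $P_a(S)=\sum_{j\in S}P_{aj}$. Since (2) is maximized at a vertex,
$$\Lambda:=e^{\mathcal L(\alpha)}=\max_{a,b,S}\frac{1+cP_a(S)}{1+cP_b(S)}. \tag{8}$$
For $\lambda\ge1$, define
$$h_{ab}(\lambda)=\sum_j(P_{aj}-\lambda P_{bj})^+,\qquad H(\lambda)=\max_{a,b}h_{ab}(\lambda).$$
The function $H$ is nonincreasing. By Lemma 2,
$$cH(\lambda)-(\lambda-1)\ \text{ has the same sign as }\ \Lambda-\lambda. \tag{9}$$
Both algorithms begin by sorting each column of $P$ and storing its prefix sums.

**Part 1: evaluating $H$.** Let $S_{ab}(\lambda)=\{j:P_{aj}>\lambda P_{bj}\}$, and put $q_{ab}=P_a(S_{ab})$ and $d_{ab}=P_b(S_{ab})$. Then $h_{ab}=q_{ab}-\lambda d_{ab}$.

For each column $j$, merge the $n$ *left* items $P_{aj}$ and the $n$ *right* items $\lambda P_{bj}$ in increasing order, placing left items first in ties. Then $j\in S_{ab}$ exactly when left item $a$ comes after right item $b$. Cut each list into $g$ blocks of size $O(n/g)$.

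The contributions of items in the same block can be added directly in total time $O(n^3/g)$. For the other contributions, form two 0/1 matrices:

- an $n\times ng$ matrix whose entry $(a,(j,i))$ indicates that left item $a$ lies in block $i$ of column $j$;
- an $ng\times n$ matrix whose entry $((j,i),b)$ indicates that right item $b$ lies in a block of column $j$ before block $i$.

If we weight the first matrix by $P_{aj}$, their product gives the remaining part of every $q_{ab}$. If we instead weight the second by $P_{bj}$, it gives the remaining part of every $d_{ab}$. Each product costs $g\,n^{\omega+o(1)}$. With $g=\lceil n^{(3-\omega)/2}\rceil$, we obtain all $q_{ab}$ and $d_{ab}$, and hence the sign in (9), in time $n^{(3+\omega)/2+o(1)}$.

**Part 1: finding $\Lambda$.** Maintain an interval with $\lambda^-\le\Lambda<\lambda^+$, starting from $[1,\infty)$. Call a ratio $P_{aj}/P_{bj}$, with $P_{bj}>0$, *active* if it lies strictly between the endpoints.

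For fixed $(b,j)$, the active ratios correspond to a segment of the sorted column $j$. The sizes and medians of all segments can be found in time $O(n^2\log n)$. Apply (9) at the median of these medians, weighted by segment size, and update the interval. At least a quarter of the active ratios lie weakly on each side of the tested point, so at least a quarter become inactive.

After $O(\log n)$ tests, no active ratio remains. Then $S_{ab}(\Lambda)=S_{ab}(\lambda^-)$ for all pairs. By (9), some pair satisfies $c(q_{ab}-\Lambda d_{ab})=\Lambda-1$. Together with (8), this shows that
$$\Lambda=\max_{a,b}\frac{1+cq_{ab}}{1+cd_{ab}},$$
where $q_{ab}$ and $d_{ab}$ are evaluated at $\lambda^-$. One more evaluation completes the algorithm.

**Part 2: estimating $H$.** Assume $\delta\le1/4$. Give the triple $(a,b,j)$ the weight $(P_{aj}-\lambda P_{bj})^+$. The total weight $Z$ is at most $n^2H(\lambda)$.

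For fixed $(a,j)$, the values $b$ of positive weight form a prefix of the sorted column. Their cumulative weights are available in constant time from the prefix sums. In time $O(n^2\log n)$ we can thus compute the total weight of each $(a,j)$, and $Z$. We can then draw a triple with probability proportional to its weight by two binary searches.

If $Z=0$, then $H(\lambda)=0$. Otherwise draw $M$ triples and count how often each pair $(a,b)$ occurs. Each count is binomial, and the largest mean is
$$\mu=MH(\lambda)/Z\ge M/n^2.$$
By Chernoff's bounds, except with probability $(n^2+1)e^{-\delta^2\mu/3}$, every count is at most $(1+\delta)\mu$ and a maximizing pair has count at least $(1-\delta)\mu$. So $M=\tilde O(n^2/\delta^2)$ samples suffice. The largest count, multiplied by $Z/M$, is an estimate $\tilde H(\lambda)$ within a factor $1\pm\delta$ of $H(\lambda)$.

**Part 2: finding $\Lambda$.** For $z>0$, (9) and the monotonicity of $H$ give
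$$c\tilde H(1+z)>z\ \Rightarrow\ \Lambda-1>\frac z{1+\delta},\qquad\quad c\tilde H(1+z)\le z\ \Rightarrow\ \Lambda-1\le\frac z{1-\delta}.$$
Let
$$z_0=\max_{a,b,j}\frac{c(P_{aj}-P_{bj})}{1+cP_{bj}},$$
which is determined by the column maxima and minima. For every $S$,
$$\frac{c(P_a(S)-P_b(S))}{1+cP_b(S)}\le\sum_{j\in S}\frac{c(P_{aj}-P_{bj})^+}{1+cP_{bj}}\le nz_0.$$
By (8), $z_0\le\Lambda-1\le nz_0$.

If $z_0=0$, return $0$. Otherwise bisect this interval on a logarithmic scale, with fresh samples for each test. After $O(\log(n/\delta))$ tests, $\Lambda-1$ is known within a factor $1\pm O(\delta)$. The function $\log(1+z)$ is increasing and concave and vanishes at $0$, so the relative error in $\mathcal L(\alpha)$ is no larger. Rescaling $\delta$ finishes the proof. ∎

## Appendix C. Proof of Theorem 5

Let $h=2^r-1$ be largest with $4h+1\le n$, so that $h=\Theta(n)$. Among the $n$ values, choose three disjoint groups: a copy $C$ of $\mathbb F_2^r$, a set $Y$ of size $h$, and values $a_i,a_i'$ for every nonzero $i\in\mathbb F_2^r$. Given $y_i,y_i'\in Y$, define $P^F$ as follows.

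- Row $a_i$ spreads mass $1/2$ uniformly over $\{x\in C:i\cdot x=0\}$ and puts mass $1/2$ on $y_i$.
- Row $a_i'$ spreads mass $1/2$ uniformly over $\{x\in C:i\cdot x=1\}$ and puts mass $1/2$ on $y_i'$.
- Every other row is uniform on $C$.

All values reachable in one step have the same row. Thus $(X_2,X_3,\dots)$ is independent of $(X_0,X_1)$, and $R_m=R_1$ for all $m\ge1$. Consequently,
$$TPL_1=\log2+\log R_1\le\log4,\qquad \mathcal L(\log 2)=\log R_1.$$

If $y_i\ne y_i'$ for some $i$, two rows have disjoint supports, and $R_1=2$. If $y_i=y_i'$ for all $i$, any two rows share mass at least $1/4$. Then $P_a(S)-P_b(S)\le3/4$ for all $a,b,S$, and (8) with $c=1$ gives $R_1\le7/4$. Since $\log(8/7)>1/10$, the algorithm distinguishes these two cases.

Suppose it reads at most $Q$ entries. Draw a first instance with $y_i=y_i'$ uniform and independent over $i$. Obtain a second instance by choosing a uniform index $I$ and resampling $y_I'$ uniformly. The second instance has $R_1=2$ with probability $1-1/h$. Two runs on these instances with the same random bits must therefore differ with probability at least $1/3-1/h$.

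The runs can differ only if the first run reads the entry $(a_I',y_I)$ or the entry at the resampled position. The latter position is independent of the first run and uniform over $h^2$ entries. It is read with probability at most $Q/h^2$.

For the former, fix an index $i$, the random bits, and all $y_j$ with $j\ne i$. Until the run finds a nonzero entry in $\{a_i,a_i'\}\times Y$, its queries do not depend on $y_i$. So it finds one within its first $\lfloor h/8\rfloor$ queries to this block with probability at most $1/8$. At most $8Q/h$ blocks receive more than $h/8$ queries. Averaging over $I$, the run reads $(a_I',y_I)$ with probability at most $1/8+8Q/h^2$.

Hence $1/3-1/h\le1/8+9Q/h^2$, and $Q=\Omega(n^2)$. ∎
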